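\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\J}{\mathcal{J}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tX}{\tilde{X}}
\newcommand{\tY}{\tilde{Y}}
\newcommand{\tQ}{\tilde{Q}}

\title{Polylogarithmic approximation and hardness for resource leveling with precedence constraints and time lags}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the project scheduling version of resource leveling, $n$ non-preemptive jobs with arbitrary processing times and resource requirements must be finished by a common deadline. The jobs are linked by precedence constraints or, more generally, by minimum and maximum time lags, and the number of machines is unlimited. We give a randomized $O(\log^2 n)$-approximation algorithm for maximizing the total usage of one resource below a given limit. If the limit is raised by a factor of $O(\varepsilon^{-1}\log^2 n)$, then the overload of the same schedule exceeds the optimal overload for the original limit by at most $\varepsilon$ times the total work. The time lags and the deadline are met exactly.

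Conversely, for every fixed $\delta>0$, the factor $\log^{1-\delta}n$ cannot be achieved in polynomial time unless NP has quasi-polynomial time algorithms, and every constant factor is NP-hard. This holds even for unit time jobs with unit requirements and ordinary precedence constraints. The same lower bounds apply to minimizing the sum of the squared resource usages. For that objective we give a randomized $O(\log n\log^2(nP))$-approximation algorithm, where $P$ is the ratio of the longest to the shortest processing time.
\end{abstract}

\section{Introduction}\label{sec:intro}

Resource leveling is the branch of project scheduling in which the deadline is fixed and the resource profile is optimized. It goes back at least to \citet{burgess}. In the variant considered here, a renewable resource has a nominal limit, which may be exceeded at a cost. The task is to place the jobs, subject to their temporal constraints, so that as much of the work as possible lies below the limit. For example, the limit may be the size of the permanent staff, while the work above it is done by hired workers.

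\citet{gyorgyikis} showed that for independent unit time jobs this problem is equivalent to early work maximization on parallel machines with capacities, and they derived a polynomial time approximation scheme (PTAS). Their work leads to three questions.
\begin{enumerate}[i)]
\item The equivalence turns time slots into machines, so it needs the slots to be interchangeable. In a project they are not, because jobs last several slots and depend on each other. What can be guaranteed for the usage below the limit in a general project?
\item The usage above the limit can be zero. Gy\"orgyi and Kis therefore add a constant multiple of the total work to it, and obtain a second PTAS. Does this shift still help under precedence constraints?
\item Can the same methods treat the classical leveling objective, the sum of the squared usages?
\end{enumerate}

We show that the answer to the first question is a polylogarithmic factor. Under a standard complexity assumption, the best exponent of the logarithm lies between $1$ and $2$. For the second question, it is NP-hard to improve on the factor that every schedule attains, but a factor of $1+\varepsilon$ becomes possible when the limit is raised polylogarithmically. For the third, our methods give a factor polylogarithmic in the number of jobs and in the ratio of the processing times.

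\subsection{Problem formulations and terminology}

There is a set $\J=\{1,\dots,n\}$ of jobs, a deadline $C$, and a resource with limit $L\geq 1$. Job $j$ has a processing time $p_j\geq 1$ and a resource requirement $a_j\geq 0$. All data are integers, encoded in binary. Let $V:=\J\cup\{0\}$, where $0$ stands for the origin of time.

A {\em time lag\/} is a constraint $S_j-S_i\geq \ell$ on the starting times, where $i,j\in V$ and $\ell$ is an integer of either sign. Time lags can express release dates, individual deadlines, and minimum, maximum or exact delays. An {\em ordinary precedence constraint\/} is a time lag $S_j-S_i\geq p_i$ between two jobs. The constraints $0\leq S_j\leq C-p_j$ are always included among the time lags. A {\em schedule\/} is a vector $S\in\mathbb{Z}^V$ with $S_0=0$ that satisfies all time lags. A {\em fractional schedule\/} is a real vector with the same properties.

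We assume that a schedule exists, which can be tested by a longest path computation. View each time lag as an arc from $i$ to $j$ of length $\ell$, and let $\ell_{ij}$ be the length of a longest path from $i$ to $j$. These numbers are finite integers with $\ell_{ii}=0$ and $\ell_{ik}\geq \ell_{ij}+\ell_{jk}$. The time lags are equivalent to
\begin{equation}\label{eq:lags}
S_j-S_i\geq \ell_{ij}\qquad (i,j\in V).
\end{equation}

Job $j$ {\em runs in slot\/} $t\in\{0,\dots,C-1\}$ if $S_j\leq t<S_j+p_j$. Let $r(S,t)$ be the total requirement of the jobs running in slot $t$. The {\em usage below the limit}, the {\em overload}, and the {\em quadratic objective\/} are
\begin{gather*}
\tX_L(S):=\sum_t\min\{L,r(S,t)\},\qquad
\tY_L(S):=\sum_t\max\{0,r(S,t)-L\},\\
\tQ(S):=\sum_t r(S,t)^2 .
\end{gather*}
The first is maximized and the other two are minimized. A star denotes the optimum value. With the {\em total work\/} $a_{sum}:=\sum_j a_jp_j$, every positive real limit $L$ satisfies
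\begin{equation}\label{eq:XY}
\tX_L(S)+\tY_L(S)=a_{sum}.
\end{equation}
We write $p_{\min}:=\min_jp_j$ and $P:=\max_jp_j/p_{\min}$.

Any number of jobs may run in a slot, which we indicate by $PS$ in the three-field notation. With a bound on the number of machines, even the existence of a schedule would be NP-complete to decide \citep{ullman}. In the second field, $temp$ means arbitrary time lags and $prec$ means ordinary precedence constraints.

Approximation factors are at least $1$. Thus a factor $\rho$ algorithm for a maximization problem attains at least $1/\rho$ times the optimum. Our randomized algorithms always meet their guarantees, and their expected running time is polynomial in the size of the input.

\subsection{Previous work}

We first review results on resource leveling, and then the sources of the techniques we use.

\citet{neumann} prove that resource leveling with time lags is strongly NP-hard for several objectives, including the overload. Most later work concerns exact and heuristic methods; see, e.g., \citet{drotos} and \citet{rieck}. The approximation schemes of \citet{gyorgyikis} apply to $\tX_L$ and to $c\cdot a_{sum}+\tY_L$ for a constant $c>0$. They allow a bound on the number of machines, but require independent unit time jobs.

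The closest work on precedence constraints assumes unit requirements. \citet{bendotti24} solve the case of unit time jobs and $L=2$ in polynomial time, and classify a number of related cases. \citet{bendotti25} study the approximation of $\tX_L$. They give an efficient PTAS for independent jobs, exclude a PTAS under precedence constraints, and obtain constant factors in special cases with in-trees or a fixed limit. For general precedence constraints and a limit that is part of the input, we know of no published polylogarithmic upper bound or superconstant lower bound for $\tX_L$ or $\tQ$. Approximation algorithms for the makespan under resource constraints (see \citealp{dassun}, and the references there) do not apply, since they may miss the deadline.

The inequalities of our linear program are of a familiar kind. They bound the work between two events by the capacity between them, as do the job shop cuts of \citet{applegate} and the energy precedence constraint of \citet{laborie}. If the time lags are $|S_i-S_j|\leq 1$ for the edges $ij$ of a graph, these inequalities contain the local density bound for graph bandwidth. \citet{feige} shows that this bound is tight up to a polylogarithmic factor. We follow him in spreading points by a random map to the line and summing collision probabilities over all distances. The use of exponentially distributed head starts to form clusters is due to \citet{mpx}, and the idea of a telescoping sum over the scales comes from \citet{frt}.

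Constructions with many time scales underlie the hardness results of \citet{dubey} for bandwidth and of \citet{mastrolilli} for shop scheduling. Our reduction starts from the gap version of graph 3-coloring \citep{petrank}, and uses expanding sets of cyclic shifts \citep{alon}.

\subsection{Results of the paper}

In Section~\ref{sec:hard} we show that neither approximation scheme of Gy\"orgyi and Kis survives the addition of precedence constraints.

\begin{theorem}\label{thm:hard}
Consider instances with $p_j=a_j=1$ and ordinary precedence constraints. Fix $0<\delta<1$ and let $\alpha=\log^{1-\delta}n$. Unless every problem in NP can be solved in quasi-polynomial time, no polynomial time algorithm has any of the following guarantees for its schedule $S$:
\begin{enumerate}[(a)]
\item $\tX_L(S)\geq \tX_L^*/\alpha$;
\item $\tQ(S)\leq\alpha\,\tQ^*$;
\item $\tY_{\alpha L}(S)\leq \tY_L^*+(1-\delta)\,a_{sum}$.
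\end{enumerate}
For every constant $\alpha\geq 1$, the same holds unless $\mathrm{P}=\mathrm{NP}$. Moreover, for every constant $c>0$, it is NP-hard to approximate $c\cdot a_{sum}+\tY_L$ within any constant factor smaller than $1+1/c$.
\end{theorem}

The last statement is tight, since every schedule attains the factor $1+1/c$. The reduction also excludes randomized algorithms, under the corresponding assumptions on randomized complexity classes.

Our main result, proved in Section~\ref{sec:alg}, holds for arbitrary processing times, requirements and time lags.

\begin{theorem}\label{thm:main}
Let $\kappa:=400\lceil 2\log_2(n+1)\rceil^2$. There is a randomized algorithm that, for any instance of $PS|temp|\tX$, finds a schedule $S$ such that
\[
\tX_{\alpha L}(S)\geq\Bigl(1-\frac{\kappa}{\alpha}\Bigr)\tX^*_L\qquad\text{for all }\alpha\geq\kappa .
\]
\end{theorem}

We have $\tX_L(S)\geq \tX_{\alpha L}(S)/\alpha$ for $\alpha\geq1$. Taking $\alpha=2\kappa$ gives $\tX_L(S)\geq \tX^*_L/(4\kappa)$, with no change of the limit.

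\begin{corollary}\label{cor:X}
There is a randomized $O(\log^2n)$-approximation algorithm for $PS|temp|\tX$.
\end{corollary}

Taking $\alpha=\kappa/\varepsilon$ and using (\ref{eq:XY}), we obtain the counterpart of Theorem~\ref{thm:hard}(c).

\begin{corollary}\label{cor:Y}
For every $0<\varepsilon\leq1$, the schedule of Theorem~\ref{thm:main} satisfies $\tY_{\alpha L}(S)\leq \tY^*_L+\varepsilon\, a_{sum}$ with $\alpha=O(\varepsilon^{-1}\log^2n)$. In particular, for every $c>0$,
\[
c\cdot a_{sum}+\tY_{\alpha L}(S)\leq(1+\varepsilon/c)(c\cdot a_{sum}+\tY^*_L).
\]
\end{corollary}

In Section~\ref{sec:more} we allow any number of resources, each with its own requirements, limit and nonnegative weight.

\begin{theorem}\label{thm:more}
For arbitrary time lags and any number of resources, there are randomized approximation algorithms of factor
\begin{enumerate}[(a)]
\item $O(\log^2(nP))$ for the weighted sum of the usages below the limits;
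\item $O(\log n\log^2(nP))$ for the weighted sum of the quadratic objectives.
\end{enumerate}
\end{theorem}

The difficulty in Theorem~\ref{thm:main} is that an optimal schedule may place only a tiny part of the work below the limit, and we do not know which part. A relaxation that asks the chosen work to be spread out in some metric has to multiply unknown weights by unknown distances. We use instead inequalities on the work enclosed between two jobs, which are linear in the weights and the starting times together. To round, we give every job a random delay and propagate the delays forward along the time lags. We also do the same backward in time, and average over logarithmically many scales. Two jobs that are not moved apart have a common source of their forward shift and a common source of their backward shift. They are enclosed between these two sources, so the inequalities limit the total weight of such pairs.

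\section{Inapproximability for unit time jobs}\label{sec:hard}

By \citet{petrank}, there is a constant $\gamma>0$ for which it is NP-hard to distinguish two kinds of graphs. A {\em yes-graph\/} is 3-colorable. In a {\em no-graph}, every coloring with three colors leaves at least a $\gamma$ fraction of the edges monochromatic. Fix such a graph, with $M$ edges and no isolated vertices, and fix $\varepsilon\leq1/4$ such that $1/\varepsilon$ is an integer.

We first construct an instance with time lags, and then replace the time lags by precedence constraints. All jobs in this section have $p_j=a_j=1$. A slot is {\em busy\/} if some job runs in it.

\subsection{A construction with time lags}

We need the following standard fact, whose proof is recalled in the Appendix.

\begin{lemma}\label{lem:shifts}
Given an integer $T\geq1$ and a rational $0<\lambda<1$, one can compute, in time polynomial in $T$ and $1/\lambda$, numbers $d_1,\dots,d_q\in\{0,\dots,T-1\}$ with $q=O(\lambda^{-2}\log 2T)$ such that all $U,U'\subseteq\mathbb{Z}_T$ satisfy
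\[
\frac1q\sum_{i=1}^q|U\cap(U'+d_i)|\geq\frac{|U||U'|}{T}-\lambda\sqrt{|U||U'|}.
\]
\end{lemma}

Let $H:=\lceil36/(\gamma\varepsilon)\rceil$ and $B:=H/\varepsilon$. We define instances $I_0,\dots,I_H$, where $I_h$ has $N_h$ jobs and deadline $T_h$. For now, the time lags may also involve auxiliary integer variables. The instance $I_0$ has one job and deadline $1$.

Suppose that $I_h$ is defined, and write $T=T_h$. Apply Lemma~\ref{lem:shifts} with $\lambda=\varepsilon/2$, and let $\Lambda:=3qBT$. A {\em train\/} starting at time $b$ consists of copies of $I_h$ whose origins lie at prescribed offsets from $b$. We require all copies in a train to follow the same schedule relative to their own origins. Since the offsets are constants, this requirement is a set of exact time lags. We use two kinds of trains, both contained in $[b,b+\Lambda)$.
\begin{itemize}
\item A {\em plain train\/} has $3qB$ copies, at offsets $0,T,\dots,\Lambda-T$.
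\item A {\em shifted train\/} consists of $3q$ consecutive segments of length $BT$. The segments are labeled by the sequence $d_1,\dots,d_q$, repeated three times. A segment with label $d$ holds $B-1$ copies, at offsets $d,d+T,\dots,d+(B-2)T$ from the start of the segment.
\end{itemize}

The instance $I_{h+1}$ has deadline $T_{h+1}:=3M\Lambda$. Its horizon is divided into $M$ {\em sites\/} of length $3\Lambda$, one for each edge of the graph. There is a variable $b_v\in[0,2\Lambda]$ for each vertex $v$, and a variable $b_e\in[0,2\Lambda]$ for each edge $e$. Order the ends of each edge $e=uv$ arbitrarily. The site of $e$ holds a plain train starting at $b_u$, a shifted train starting at $b_v$, and a plain train starting at $b_e$. These times are measured from the beginning of the site.

\begin{lemma}\label{lem:cascade}
The instance $I_H$ has a schedule, and
\[
(1-\varepsilon)T_H\leq N_H\leq T_H\leq(M/\varepsilon)^{O(1/\varepsilon)}.
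\]
For a yes-graph, some schedule of $I_H$ has at most one job in each slot. For a no-graph, every schedule of $I_H$ has at most $\varepsilon T_H$ busy slots.
\end{lemma}
\begin{proof}
Setting all $b_v$ and $b_e$ to zero at every level gives a schedule. A site has length $9qBT_h$ and holds $9qB-3q$ copies. Hence $N_H/T_H=(1-1/(3B))^H\in[1-\varepsilon,1]$. Furthermore, $T_{h+1}/T_h=9MqB=O(M\varepsilon^{-4}\log 2T_h)$, which gives the bound on $T_H$.

For a yes-graph, take a proper coloring with the colors $0,\Lambda,2\Lambda$. Let $b_v$ be the color of $v$, and let $b_e$ be the color missing at the ends of $e$. The three trains of each site are then disjoint in time, and the statement follows by induction.

Now consider a no-graph. Let $\phi_h$ be the largest fraction of busy slots in a schedule of $I_h$. A train makes at most $\phi_h\Lambda$ slots busy, so $\phi_{h+1}\leq\phi_h$. We show that
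\begin{equation}\label{eq:decay}
\phi_{h+1}\leq\phi_h-\gamma\phi_h^2/36\qquad\text{whenever }\phi_h\geq\varepsilon .
\end{equation}
Then $1/\phi_h$ grows by at least $\gamma/36$ in each step as long as $\phi_h\geq\varepsilon$, and so $\phi_H\leq\varepsilon$.

Write $\phi=\phi_h$ and $T=T_h$, and fix a schedule of $I_{h+1}$. Color each vertex $v$ according to the third of $[0,2\Lambda]$ that contains $b_v$. At least $\gamma M$ edges $uv$ are monochromatic, and each of them has $|b_u-b_v|\leq2\Lambda/3$. In the site of such an edge, the time interval of the train of $u$ contains the first or the last third of the train of $v$. That third has one segment for each of $d_1,\dots,d_q$.

Let $U$ and $U'$ be the sets of busy slots of the schedules of $I_h$ used in these two trains, viewed as subsets of $\mathbb{Z}_T$. Put $\mu:=|U|/T\leq\phi$ and $\mu':=|U'|/T\leq\phi$. The plain train is periodic with period $T$. Therefore a copy in the segment with label $d_i$ has exactly $|(U+b_u-b_v)\cap(U'+d_i)|$ busy slots in common with it. By Lemma~\ref{lem:shifts}, the two trains have at least
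\[
(B-1)qT(\mu\mu'-\lambda\phi)=\beta\Lambda(\mu\mu'-\lambda\phi)
\]
common busy slots, where $\beta:=(B-1)/(3B)\in[1/6,1/3]$. The number of busy slots in the site is thus at most
\[
\Lambda(\mu+\mu'-\beta\mu\mu'+\phi+\beta\lambda\phi)
\leq\Lambda\bigl(3\phi-\beta\phi(\phi-\lambda)\bigr)
\leq3\Lambda(\phi-\phi^2/36).
\]
Here we used that $\mu+\mu'-\beta\mu\mu'$ increases in both variables on $[0,1]^2$, and that $\lambda\leq\phi/2$. Every other site has at most $3\Lambda\phi$ busy slots, so (\ref{eq:decay}) follows.
\end{proof}

The auxiliary variables can now be removed. Compute the longest path lengths $\ell_{ij}$ in the system that includes them, and keep only the constraints (\ref{eq:lags}) among the jobs and the origin. Every solution of the smaller system extends to the full one, by giving an auxiliary variable $u$ the value $\max_{i\in V}(S_i+\ell_{iu})$. Hence the set of schedules is unchanged.

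\subsection{From time lags to precedence constraints}

\begin{prop}\label{prop:gap}
In time $(M/\varepsilon)^{O(1/\varepsilon)}$ one can construct an instance with ordinary precedence constraints and $n=LC$ jobs that has a schedule and has the following properties. For a yes-graph, some schedule has exactly $L$ jobs in each slot. For a no-graph, every schedule has a set of at most $2\varepsilon C$ slots that contain at least $(1-2\varepsilon)n$ jobs.
\end{prop}
\begin{proof}
Write $T=T_H$ and $N=N_H$, and let $\ell_{ij}$ refer to $I_H$. Note that $|\ell_{ij}|\leq T-1$. Put
\[
\nu:=T^2/\varepsilon,\qquad D:=3T^2/\varepsilon,\qquad C:=\nu T,\qquad L:=D+3T^2 .
\]
Divide the horizon into {\em rounds\/} $h=0,\dots,\nu-1$ of length $T$. The new instance has the following jobs.
\begin{enumerate}
\item For each job $j$ of $I_H$ and each round $h$, there are $D$ {\em clones\/} of $(j,h)$.
\item There is a {\em clock}, a chain of $C$ jobs, which necessarily has one job in every slot. Each clone of $(j,h)$ succeeds the clock job of slot $hT+\ell_{0j}-1$ and precedes that of slot $hT-\ell_{j0}+1$, whenever these slots exist.
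\item For each $h<\nu-1$ and each ordered pair $(i,j)$ of jobs of $I_H$, including $i=j$, there is a {\em link}, a chain of $T+\ell_{ij}-1$ jobs. It succeeds all clones of $(i,h)$ and precedes all clones of $(j,h+1)$. If it is empty, the former clones precede the latter directly.
\item Unconstrained jobs bring the total number of jobs to $LC$.
\end{enumerate}
The last step is possible, because there are at most $DC$ clones and at most $3T^2C$ jobs in the clock and the links.

Given a schedule $S$ of $I_H$, start the clones of $(j,h)$ at $hT+S_j$, and run each link as early as possible. By (\ref{eq:lags}), all precedence constraints hold. Each slot meets the clock and at most $2N^2$ links, which contribute at most $3T^2$ jobs together. For a yes-graph, we can choose $S$ so that each slot has at most $D$ clones. The unconstrained jobs then fill every slot to exactly $L$.

Conversely, take any schedule of the new instance. Let $f_{jh}$ and $g_{jh}$ be the smallest and the largest starting time of a clone of $(j,h)$, minus $hT$. The clock and the links give
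\begin{equation}\label{eq:rounds}
0\leq\ell_{0j}\leq f_{jh}\leq g_{jh}\leq-\ell_{j0}\leq T-1,\qquad f_{j,h+1}\geq g_{ih}+\ell_{ij}.
\end{equation}
In particular, $f_{jh}\leq g_{jh}\leq f_{j,h+1}$. Call a round $h<\nu-1$ {\em steady\/} if $f_{jh}=f_{j,h+1}$ for all $j$. For each $j$, the value $f_{jh}$ increases at most $T-1$ times. So at most $N(T-1)+1\leq T^2=\varepsilon\nu$ rounds are not steady.

In a steady round, all clones of $(j,h)$ start together, and by (\ref{eq:rounds}) the numbers $f_{jh}$ form a schedule of $I_H$. For a no-graph, Lemma~\ref{lem:cascade} now shows that the clones of all rounds occupy at most $2\varepsilon C$ slots. The number of clones is $ND\nu\geq\frac{1-\varepsilon}{1+\varepsilon}\,n\geq(1-2\varepsilon)n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
In the instance of Proposition~\ref{prop:gap} we have $a_{sum}=n$. For a yes-graph, $\tX_L^*=n$, $\tY_L^*=0$ and $\tQ^*=nL$. For a no-graph, every schedule $S$ and every $\alpha\geq1$ satisfy
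\[
\tX_{\alpha L}(S)\leq 2\varepsilon C\cdot\alpha L+2\varepsilon n\leq4\varepsilon\alpha n,
\qquad
\tY_{\alpha L}(S)\geq(1-4\varepsilon\alpha)n,
\]
and, by the Cauchy--Schwarz inequality,
\[
\tQ(S)\geq\frac{(1-2\varepsilon)^2n^2}{2\varepsilon C}\geq\frac{nL}{8\varepsilon}.
\]
Hence each of the guarantees (a)--(c) distinguishes the two kinds of graphs as soon as $\varepsilon\alpha\leq\delta/10$.

For constant $\alpha$, a constant $\varepsilon$ suffices, and the reduction takes polynomial time. For $\alpha=\log^{1-\delta}n$, fix an integer $k>1/\delta$ and take $1/\varepsilon=\lceil\log M\rceil^k$. Then the reduction takes quasi-polynomial time, and $\log n=O(\log^{k+1}M)$. So $\varepsilon\alpha=O(\log^{1-(k+1)\delta}M)$, which tends to zero.

Finally, the optimum of $c\cdot a_{sum}+\tY_L$ is $cn$ for a yes-graph and at least $(c+1-4\varepsilon)n$ for a no-graph, where $\varepsilon$ is an arbitrarily small constant.
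\end{proof}

\section{An approximation algorithm for $PS|temp|\tX$}\label{sec:alg}

We describe a linear relaxation and a rounding algorithm, bound the overlaps that the rounding creates, and then combine these to prove Theorem~\ref{thm:main}.

\subsection{The relaxation}

The relaxation has a starting time $x_j$ for each $j\in V$, and a weight $w_j$ for each job. The weight stands for the part of the work of $j$ that is done below the limit. We write $w(U):=\sum_{j\in U}w_j$.

A pair $(x,w)$ is {\em $L$-admissible\/} if $x$ is a fractional schedule, $w\geq0$, and
\begin{equation}\label{eq:energy}
w(U)\leq L\Bigl(x_{z'}-x_z-\min_{j\in U}\ell_{zj}-\min_{j\in U}(\ell_{jz'}-p_j)\Bigr)
\end{equation}
for all $z,z'\in V$ and all nonempty $U\subseteq\J$. These inequalities are linear in $(x,w)$. Once $z$, $z'$ and the values of the two minima are fixed, only the largest set $U$ with these minima matters. Hence $O(n^4)$ of the inequalities imply the rest. The choice $U=\{j\}$ and $z=z'=j$ gives
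\begin{equation}\label{eq:single}
w_j\leq Lp_j .
\end{equation}

\begin{lemma}\label{lem:valid}
Let $S$ be a schedule. Let $u_{jt}\geq0$ be numbers that vanish unless $j$ runs in slot $t$, and suppose that $\sum_ju_{jt}\leq L$ for every $t$. Then $(S,w)$ is $L$-admissible for $w_j:=\sum_tu_{jt}$.
\end{lemma}
\begin{proof}
By (\ref{eq:lags}), no job of $U$ starts before $S_z+\min_{j\in U}\ell_{zj}$, and none ends after $S_{z'}-\min_{j\in U}(\ell_{jz'}-p_j)$. Each slot between these two times contributes at most $L$ to $w(U)$.
\end{proof}

Our linear program is
\begin{equation}\label{eq:LP}
\max\bigl\{w(\J)\ \big|\ (x,w)\text{ is $L$-admissible, and }w_j\leq a_jp_j\text{ for all }j\bigr\}.
\end{equation}
Its value is at least $\tX^*_L$. To see this, apply Lemma~\ref{lem:valid} to an optimal schedule $S$, with $u_{jt}:=a_jL/\max\{L,r(S,t)\}$ for the jobs running in slot $t$.

\subsection{The rounding algorithm}

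Given a fractional schedule $x$, define the {\em slacks\/} $s_{ij}:=x_j-x_i-\ell_{ij}$. They satisfy $s_{ij}\geq0$, $s_{ii}=0$ and $s_{ik}\leq s_{ij}+s_{jk}$. In terms of the slacks, inequality (\ref{eq:energy}) reads
\begin{equation}\label{eq:energy2}
w(U)\leq L\Bigl(\max_{j\in U}(x_j+p_j+s_{jz'})-\min_{j\in U}(x_j-s_{zj})\Bigr).
\end{equation}
All random choices in the following algorithm are independent.

\medskip
\noindent\textbf{Algorithm R}

\noindent Input: a fractional schedule $x$, an integer $K\geq1$, and a number $\rho_0>0$.
\begin{enumerate}
\item For each {\em level\/} $k=1,\dots,K$, let $\rho_k:=2^{-k}\rho_0$. For each $z\in V$, draw $\xi^+_{kz}$ and $\xi^-_{kz}$ from the exponential distribution with mean $1$. Draw $\theta^+_k$ and $\theta^-_k$ uniformly from $[1/2,1]$.
\item For each level $k$ and each $j\in V$, compute
\[
F^+_k(j):=\max_{z\in V}(\rho_k\xi^+_{kz}-s_{zj}),\qquad
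F^-_k(j):=\max_{z\in V}(\rho_k\xi^-_{kz}-s_{jz}).
\]
\item For each $j\in V$, let
\[
\sigma_j:=\frac1{2K}\sum_{k=1}^K\bigl(\theta^+_kF^+_k(j)-\theta^-_kF^-_k(j)\bigr),\qquad y_j:=x_j+\sigma_j-\sigma_0 .
\]
\item Draw $\tau$ uniformly from $[0,1)$, and output $S_j:=\lceil y_j-\tau\rceil$ for $j\in V$.
\end{enumerate}

We analyze the algorithm with real random numbers. Finite precision is discussed in the Appendix.

\begin{prop}\label{prop:feas}
The output of Algorithm R is always a schedule.
\end{prop}
\begin{proof}
The triangle inequality for the slacks gives $F_k^+(j)\geq F_k^+(i)-s_{ij}$ and $F_k^-(i)\geq F_k^-(j)-s_{ij}$. The coefficients $\theta_k^\pm/(2K)$ are nonnegative and have sum at most $1$. Hence $\sigma_j-\sigma_i\geq-s_{ij}$, that is, $y_j-y_i\geq\ell_{ij}$. Since $\ell_{ij}$ is an integer, the last step preserves this inequality. Also, $S_0=\lceil-\tau\rceil=0$.
\end{proof}

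For a weight vector $w$, let $r_w(S,t)$ be the sum of $w_j/p_j$ over the jobs running in slot $t$. The next proposition is the central estimate of the paper.

\begin{prop}\label{prop:round}
Let $(x,w)$ be $L$-admissible, and let $W:=w(\J)$. Suppose that
\begin{equation}\label{eq:params}
K\geq2\log_2(n+1),\qquad\rho_0\geq\frac WL,\qquad\rho_K\leq\max\Bigl\{p_{\min},\frac{W}{n^2L}\Bigr\}.
\end{equation}
Then the output of Algorithm R satisfies $\E\sum_tr_w(S,t)^2\leq750K^2LW$.
\end{prop}

\subsection{Bounding the overlaps}

In this section we prove Proposition~\ref{prop:round}, and we assume its hypotheses throughout.

Let $o_{ij}$ be the length of $[y_i,y_i+p_i)\cap[y_j,y_j+p_j)$. Job $j$ runs in slot $t$ of $S$ exactly when $y_j\leq t+\tau<y_j+p_j$. Averaging over $\tau$ therefore gives
\begin{equation}\label{eq:overlap}
\E\sum_tr_w(S,t)^2=\sum_{i,j\in\J}\frac{w_iw_j}{p_ip_j}\,\E\, o_{ij}.
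\end{equation}
All sums over pairs are over ordered pairs, and include $i=j$. We can write $o_{ij}=\omega_{ij}(y_i-y_j)$, where the function $\omega_{ij}$ satisfies
\begin{equation}\label{eq:omega}
0\leq\omega_{ij}\leq\min\{p_i,p_j\},\qquad\int_{\mathbb{R}}\omega_{ij}=p_ip_j .
\end{equation}

The maxima in Step 2 are almost surely attained at unique points $z_k^+(j)$ and $z_k^-(j)$. We call them the {\em leaders\/} of $j$ at level $k$. The {\em reach\/} of $j$ at this level is
\[
R_k(j):=s_{z_k^+(j),\,j}+s_{j,\,z_k^-(j)} .
\]
For two jobs, we write $i\sim_kj$ if
\[
z_k^+(i)=z_k^+(j),\quad z_k^-(i)=z_k^-(j),\quad p_i,p_j\leq\rho_k,\quad\text{and}\quad|x_i-x_j|\leq3\rho_k .
\]
Let $\mathcal{E}$ be the event that all the variables $\xi^\pm_{kz}$ are at most $K$. The first lemma bounds the overlap of two jobs in terms of the relations $\sim_k$.

\begin{lemma}\label{lem:pair}
If $p_i,p_j\geq\rho_K$, then
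\[
\E[o_{ij}\one_{\mathcal{E}}]\leq24Kp_ip_j\Bigl(\frac1{\rho_0}+\sum_{k=1}^K\frac{\Pr[i\sim_kj]}{\rho_k}\Bigr).
\]
\end{lemma}
\begin{proof}
For $1\leq k\leq K$, let $\mathcal{G}_k$ be the event that $p_i,p_j\leq\rho_k$ and that, for all levels $h\leq k$ and both signs,
\[
z_h^\pm(i)=z_h^\pm(j)\qquad\text{and}\qquad|F_h^\pm(i)-F_h^\pm(j)|\leq\rho_k .
\]
Let $\mathcal{G}_0$ be the sure event and $\mathcal{G}_{K+1}$ the empty event. These events form a decreasing sequence, and $\mathcal{G}_k$ depends only on the exponential variables of the levels up to $k$. We claim that
\begin{equation}\label{eq:step}
\E[o_{ij}\one_{\mathcal{G}_k\setminus\mathcal{G}_{k+1}}]\leq\frac{24Kp_ip_j}{\rho_k}\Pr[\mathcal{G}_k]\qquad(0\leq k\leq K).
\end{equation}

If $\max\{p_i,p_j\}>\rho_k/2$, then $o_{ij}\leq2p_ip_j/\rho_k$ by (\ref{eq:omega}), and (\ref{eq:step}) follows. This covers $k=K$. Otherwise $k<K$ and $p_i,p_j\leq\rho_{k+1}$. Then on $\mathcal{G}_k\setminus\mathcal{G}_{k+1}$ at least one of the following events occurs:
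\begin{enumerate}[(A)]
\item $|F_h^\pm(i)-F_h^\pm(j)|>\rho_k/2$ for some level $h$ and some sign;
\item $z_{k+1}^+(i)\neq z_{k+1}^+(j)$;
\item $z_{k+1}^-(i)\neq z_{k+1}^-(j)$.
\end{enumerate}
We show that the intersection of $\mathcal{G}_k$ with each of them contributes at most $8Kp_ip_j\Pr[\mathcal{G}_k]/\rho_k$ to the expectation of $o_{ij}$.

For (A), condition on all exponential variables. They determine whether $\mathcal{G}_k$ and (A) occur. If both do, choose a level $h$ and a sign as in (A), and condition also on all multipliers except the corresponding $\theta_h^\pm$. Then $y_i-y_j$ is uniformly distributed on an interval of length at least $\frac12\cdot\frac1{2K}\cdot\frac{\rho_k}2=\rho_k/(8K)$. By (\ref{eq:omega}), the conditional expectation of $o_{ij}$ is at most $8Kp_ip_j/\rho_k$.

For (B), condition on all random choices except the variables $\xi_z:=\xi^+_{k+1,z}$, $z\in V$. This determines whether $\mathcal{G}_k$ occurs. Fix $z\in V$, and condition further on all $\xi_{z'}$ with $z'\neq z$. The event $z_{k+1}^+(i)=z$ now says that $\xi_z$ exceeds a fixed threshold. The exponential distribution is memoryless, so given this event, $\xi_z$ still has density at most $1$. If $z$ is the leader of $i$ but not of $j$, then $F^+_{k+1}(i)=\rho_{k+1}\xi_z-s_{zi}$, while $F^+_{k+1}(j)$ is the maximum over $z'\neq z$, which is fixed. In that case
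\[
y_i-y_j=\eta+\frac{\theta^+_{k+1}\rho_{k+1}}{2K}\,\xi_z
\]
for a fixed number $\eta$, and the coefficient of $\xi_z$ is at least $\rho_k/(8K)$. By (\ref{eq:omega}), under our conditioning,
\[
\E\bigl[o_{ij}\one\{z^+_{k+1}(i)=z\neq z^+_{k+1}(j)\}\bigr]\leq\frac{8Kp_ip_j}{\rho_k}\Pr[z^+_{k+1}(i)=z].
\]
Average over the variables $\xi_{z'}$ and sum over $z$. The probabilities on the right add up to $1$, which gives the required bound. Event (C) is handled in the same way, with the sign of the coefficient reversed. This proves (\ref{eq:step}).

On $\mathcal{E}$ we have $0\leq F_h^\pm\leq K\rho_h$ for every $h$. So for $k\geq1$, on $\mathcal{G}_k\cap\mathcal{E}$,
\[
|\sigma_i-\sigma_j|\leq\frac1{2K}\Bigl(2k\rho_k+2K\sum_{h>k}\rho_h\Bigr)\leq2\rho_k .
\]
If $|x_i-x_j|>3\rho_k$, it follows that $|y_i-y_j|>\rho_k$, and hence $o_{ij}=0$, on $\mathcal{G}_k\cap\mathcal{E}$. If $|x_i-x_j|\leq3\rho_k$, then $\mathcal{G}_k$ implies $i\sim_kj$. The lemma follows by summing (\ref{eq:step}) over $k=0$ and the levels of the second kind.
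\end{proof}

The next lemma is where the inequalities of the relaxation enter.

\begin{lemma}\label{lem:count}
For every level $k$,
\[
\sum_{i\sim_kj}w_iw_j\leq2L\sum_{j\in\J}w_j\bigl(7\rho_k+2R_k(j)\bigr).
\]
\end{lemma}
\begin{proof}
Let $U_j:=\{i\in\J\mid i\sim_kj,\ R_k(i)\leq R_k(j)\}$. Since $\sim_k$ is symmetric, the left-hand side is at most $2\sum_jw_jw(U_j)$. All jobs $i\in U_j$ have the leaders $z=z_k^+(j)$ and $z'=z_k^-(j)$. Hence $s_{zi},s_{iz'}\leq R_k(j)$, and so
\[
x_i-s_{zi}\geq x_j-3\rho_k-R_k(j),\qquad x_i+p_i+s_{iz'}\leq x_j+4\rho_k+R_k(j).
\]
Now (\ref{eq:energy2}) gives $w(U_j)\leq L(7\rho_k+2R_k(j))$.
\end{proof}

At one level, the ratio $R_k(j)/\rho_k$ can be of order $\log n$. In expectation, however, its average over the levels is bounded by a constant.

\begin{lemma}\label{lem:reach}
For every job $j$, we have $\sum_{k=1}^K\E R_k(j)/\rho_k\leq4K$.
\end{lemma}
\begin{proof}
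Let $f(\rho):=\E\max_{z\in V}(\xi_z-s_{zj}/\rho)$, where the $\xi_z$ are independent exponential variables with mean $1$. The choice $z=j$ shows that $f\geq0$. Also, $f\leq\E\max_z\xi_z\leq1+\ln(n+1)\leq K$. Using the maximizer for $\rho_k$ as a candidate for $\rho_{k-1}=2\rho_k$, we get
\[
f(\rho_{k-1})\geq f(\rho_k)+\frac{\E\, s_{z_k^+(j),\,j}}{2\rho_k}.
\]
Summing over $k$ gives $\sum_k\E\, s_{z_k^+(j),\,j}/\rho_k\leq2K$. The same argument applies to the second term of the reach.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:round}]
By (\ref{eq:single}), we always have $r_w(S,t)\leq nL$, and therefore $\sum_tr_w(S,t)^2\leq nLW$. The event $\mathcal{E}$ fails with probability at most $2K(n+1)e^{-K}\leq2K/(n+1)$. Its complement thus contributes at most $2KLW$ to (\ref{eq:overlap}).

Call a job {\em short\/} if $p_j<\rho_K$. By (\ref{eq:params}) and (\ref{eq:single}), a short job has $w_j\leq W/n^2$. Hence the short jobs have total weight at most $W/n$. The pairs that contain a short job contribute at most $2(W/n)\cdot nL=2LW$.

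For the remaining pairs, on the event $\mathcal{E}$, Lemmas~\ref{lem:pair}--\ref{lem:reach} bound the contribution by
\[
24K\Bigl(\frac{W^2}{\rho_0}+2L\sum_{j\in\J}w_j\sum_{k=1}^K\Bigl(7+\frac{2\,\E R_k(j)}{\rho_k}\Bigr)\Bigr)\leq24K(1+30K)LW .
\]
The total is at most $(720K^2+26K+2)LW\leq750K^2LW$.
\end{proof}

\subsection{The complete algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use the following algorithm.

\medskip
\noindent\textbf{Algorithm A}
\begin{enumerate}
\item Compute an optimal solution $(x,w)$ of (\ref{eq:LP}), and let $W:=w(\J)$. If $W=0$, output any schedule and stop.
\item Let $K:=\lceil2\log_2(n+1)\rceil$ and $\rho_0:=W/L$.
\item Repeat Algorithm R until its schedule $S$ satisfies $\sum_tr_w(S,t)^2\leq1600K^2LW$. Output $S$.
\end{enumerate}

The parameters satisfy (\ref{eq:params}). By Proposition~\ref{prop:round} and Markov's inequality, each trial succeeds with probability at least $1/2$. So the expected running time is polynomial.

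Since $w_j\leq a_jp_j$, we have $r(S,t)\geq r_w(S,t)$. Every $u\geq0$ satisfies $\min\{\alpha L,u\}\geq u-u^2/(4\alpha L)$, and $\sum_tr_w(S,t)=W$. Consequently, for $\alpha\geq\kappa=400K^2$,
\[
\tX_{\alpha L}(S)\geq W-\frac{1600K^2LW}{4\alpha L}=\Bigl(1-\frac\kappa\alpha\Bigr)W\geq\Bigl(1-\frac\kappa\alpha\Bigr)\tX^*_L .\qedhere
\]
\end{proof}

The proof also shows that the integrality gap of (\ref{eq:LP}) is $O(\log^2n)$.

\section{Several resources and the quadratic objective}\label{sec:more}

Algorithm R does not use the weights or the limit. In this section we run it with
\[
\rho_0:=\sum_{j\in\J}p_j,\qquad K:=\bigl\lceil\log_2\bigl((n+1)^2P\bigr)\bigr\rceil .
\]
Then $\rho_K\leq p_{\min}$. By (\ref{eq:single}), the conditions (\ref{eq:params}) hold for every limit $L$ and every $w$ such that $(x,w)$ is $L$-admissible. Thus Proposition~\ref{prop:round} applies to all of them at once, for the same random schedule.

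\begin{proof}[Proof of Theorem~\ref{thm:more}]
(a) Let resource $g$ have limit $L_g$ and weight $c_g$. Take one copy of the constraints of (\ref{eq:LP}) for each resource, with its own vector $w^g$ and a common $x$. Maximize $Z:=\sum_gc_gw^g(\J)$. By Lemma~\ref{lem:valid}, $Z$ is at least the optimum. Proposition~\ref{prop:round} gives
\[
\E\sum_g\frac{c_g}{L_g}\sum_tr_{w^g}(S,t)^2\leq750K^2Z .
\]
Repeat the rounding until the sum is at most $1600K^2Z$. As in the proof of Theorem~\ref{thm:main}, for $\alpha=800K^2$ the weighted usage below the limits $\alpha L_g$ is at least $Z/2$. The weighted usage below the limits $L_g$ is then at least $Z/(1600K^2)$.

(b) We first treat one resource. For each job let
\[
H_j:=\{h\in\mathbb{Z}_{\geq0}\mid a_j\leq2^h<2na_j\}.
\]
Introduce a vector $w^h$ for each $h\in\bigcup_jH_j$, with $w^h_j=0$ unless $h\in H_j$. We require that $x$ be a fractional schedule, that $(x,w^h)$ be $2^h$-admissible for every $h$, and that $\sum_hw^h_j=a_jp_j$ for every $j$. Subject to these constraints, minimize $Z:=\sum_h2^hw^h(\J)$. This linear program has polynomial size.

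We claim that $Z\leq2\tQ(S^*)$ for every schedule $S^*$. In each slot $t$, list the running jobs with $a_j>0$ in nondecreasing order of their requirements. Let $b$ be the sum of the requirements up to and including job $j$, so that $a_j\leq b\leq na_j$. In this slot, assign $j$ to the class $h=\lceil\log_2b\rceil\in H_j$. The jobs of class $h$ have total requirement at most $2^h$. Let $w^h_j$ be $a_j$ times the number of slots in which $j$ has class $h$. By Lemma~\ref{lem:valid}, this is a feasible solution with $x=S^*$. Every class used in slot $t$ has $2^h<2r(S^*,t)$, so the claim follows.

Now round an optimal solution. We have $r(S,t)=\sum_hr_{w^h}(S,t)$. Consider a slot in which the largest requirement of a running job is $a>0$. The running jobs with $a_j<a/n$ require less than $a$ in total, so the other running jobs account for at least half of $r(S,t)$. These other jobs only use classes with $a/n\leq2^h<2na$, and there are at most $\lceil\log_2(2n^2)\rceil$ such classes. By the Cauchy--Schwarz inequality,
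\[
r(S,t)^2\leq4\lceil\log_2(2n^2)\rceil\sum_hr_{w^h}(S,t)^2 .
\]
Proposition~\ref{prop:round} now gives $\E\,\tQ(S)\leq3000\lceil\log_2(2n^2)\rceil K^2Z$.

For several resources, use one family of vectors $w^h$ per resource and a common $x$, and minimize the weighted sum of the values $Z$. Both estimates hold for the weighted sums, by linearity. Repeating the rounding until the objective is at most three times the bound on its expectation completes the proof.
\end{proof}

\section{Final remark}

We have placed the approximability of the usage below the limit between $\log^{1-\delta}n$ and $O(\log^2n)$, assuming that NP has no quasi-polynomial time algorithms. Closing this gap remains open. One logarithm in our analysis comes from dividing the slack evenly among the levels, and the other from adding up the overlaps created at the different levels. Section~\ref{sec:hard} shows that a loss of the second kind cannot be avoided, but we do not know whether the first one is necessary. It is also open whether the dependence on $P$ in Theorem~\ref{thm:more} can be removed.

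\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:shifts}]
Let $\zeta:=e^{2\pi\mathrm{i}/T}$ and $q:=\lceil4\lambda^{-2}\ln(8T)\rceil$. Choose $d_1,\dots,d_q$ independently and uniformly. For $f=1,\dots,T-1$, apply Hoeffding's inequality to the real and the imaginary part of $\sum_i\zeta^{fd_i}$. With probability at least $1-4Te^{-\lambda^2q/4}\geq1/2$, all these sums have absolute value at most $\lambda q$. There are only $O(T)$ tail events, each bounded through an exponential moment of a sum of independent variables. Hence the method of pessimistic estimators \citep{raghavan} finds such a choice deterministically, in time polynomial in $T$ and $q$.

With $\widehat U(f):=\sum_{u\in U}\zeta^{fu}$, we have
\[
\frac1q\sum_{i=1}^q|U\cap(U'+d_i)|=\frac1T\sum_{f=0}^{T-1}\overline{\widehat U(f)}\,\widehat{U'}(f)\cdot\frac1q\sum_{i=1}^q\zeta^{fd_i}.
\]
The term $f=0$ equals $|U||U'|/T$. By the Cauchy--Schwarz inequality and Parseval's identity, the other terms have total absolute value at most $\lambda\sqrt{|U||U'|}$.
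\end{proof}

\paragraph{Finite precision in Algorithm R.}
Round each $\xi^\pm_{kz}$ and $\theta^\pm_k$ down to a multiple of $2^{-b}$, and carry out the other steps in exact rational arithmetic. The rounded variables can be sampled in expected time polynomial in $b$. Proposition~\ref{prop:feas} is unaffected, because it holds for all values of the variables.

Each $y_j$ changes by $O(2^{-b}\rho_0(1+\max\xi))$, where the maximum is over all exponential variables and has expectation $O(K)$. The functions $\omega_{ij}$ are $1$-Lipschitz. By (\ref{eq:single}), the right-hand side of (\ref{eq:overlap}) therefore changes by $O(2^{-b}n^2L^2\rho_0K)$. If $W=0$ it does not change at all. Otherwise the change is at most $LW$ for some $b$ polynomial in the size of the input, and our acceptance thresholds leave room for this error. Finally, Step 4 has at most $n+1$ different outcomes, so we can try all of them instead of drawing $\tau$.

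\end{document}
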